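# Piecewise Linear Optimization outside a Union of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the maximum of $K$ affine functions on $\mathbb R^n$ outside the interior of a union of $m$ convex sets, which may overlap arbitrarily. The dimension $n\ge2$ is fixed. For sets that are all open or all closed we give a finite candidate set. It contains an optimal solution whenever the problem is feasible and the objective has bounded level sets. This extends the discretization theorems of Nickel and Schöbel for one convex set and for closed bumpy sets in the plane. For arbitrary convex sets we show that the number of strict local minima is $O(m^{\lfloor n/2\rfloor}(K+m)^{\lceil n/2\rceil})$, and that this order is attained for all $m\ge1$ and $K\ge n+1$. For open sets, bounded level sets and $K\ge 2n$, we also determine, up to a factor $O(\log(m+1))$, how many optimization and separation queries a randomized algorithm needs to compare the optimal value with a given number.

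**Key words:** Reverse convex constraints, Forbidden regions, Discretization, Local minima, Piecewise linear programs

## 1. Introduction

Piecewise linear convex objectives are common in operations research. In location theory, for instance, they describe costs measured by polyhedral distances, and parts of the space are often unavailable for the new facility (see [3]). Such a forbidden region turns a linear program into a problem of global optimization. One then asks for a finite set of candidates containing an optimal solution, and for the number of candidates that cannot be rejected on local grounds.

Nickel and Schöbel [14] found candidate sets in two cases. For one convex region in $\mathbb R^n$, they intersect its boundary with hyperplanes on which two pieces of the objective agree (Theorems 4–6 there). This is a form of the edge property of Hillestad and Jacobsen [7]. In the plane they also allow disjoint unions of convex sets, and bumpy sets, whose roots become additional candidates (Theorems 7 and 8). The number of roots is unbounded even for a union of two convex sets, and overlapping regions in higher dimensions are not covered. For constraints given by functions, basic solutions and their enumeration are studied in [6] and [2].

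The complement of a union of $m$ convex sets has also been studied without an objective. Kovalev [10] bounded its number of components by $\sum_{i\le n}\binom mi$. Lawrence and Morris [11] showed that a finite complement of $m$ open convex sets has at most $\binom{m-1}n$ points. See [1, 9] for more recent work. Such bounds can be applied to one level set of the objective, but they do not count local minima on different levels.

In this paper we give a discretization theorem for overlapping regions in every dimension, and we determine the order of the largest possible number of strict local minima. No smoothness or general position is assumed.

### 1.1. THE MODEL

Let $f=\max\{f_1,\dots,f_K\}$ with affine functions $f_k$ on $\mathbb R^n$, and let $R=R_1\cup\dots\cup R_m$ with convex sets $R_j$. The problem is

$$\text{(ROL)}\qquad \min_{x\in A}f(x),\qquad A:=\mathbb R^n\setminus\operatorname{int}(R).$$

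Its optimal value is $t_R^*$, and $L_\le(t)=\{x:f(x)\le t\}$ denotes a level set. Throughout, $n\ge2$, and constants in $O$ and $\Omega$ depend on $n$ only. Put

$$\Phi(K,m)=m^{\lfloor n/2\rfloor}(K+m)^{\lceil n/2\rceil},\qquad \Psi(K,m)=m^{\lceil n/2\rceil}(K+m)^{\lfloor n/2\rfloor}.$$

We first treat open sets $R_j$. Section 2 constructs $O(\min\{K,m\}\,\Phi)$ candidates. Section 3 contains the main result: only $O(\Phi)$ points can be strict local minima, and this is sharp for $K\ge n+1$. In the plane, for example, counting active constraints gives $O(Km^2)$, whereas the true order is $Km+m^2$. Section 4 shows, for bounded level sets, that $O(\Psi\log(m+1))$ expected queries decide whether $t_R^*\le t$, and that $\Omega(\Psi)$ are needed if $K\ge2n$. Section 5 extends the candidate set to closed sets and the bound $O(\Phi)$ to arbitrary convex sets. Open questions are collected at the end.

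## 2. Faces, candidates and traps

For a function $g$ on $\mathbb R^n$ write $x\prec_g y$ if $(g(x),x_1,\dots,x_n)$ is lexicographically smaller than $(g(y),y_1,\dots,y_n)$. Let $Loc(f,R)$ be the set of all $x\in A$ such that $x\prec_f y$ for every other $y\in A$ near $x$. It contains every strict local minimum of (ROL). If $A\ne\emptyset$ and $f$ has bounded level sets, it also contains an optimal solution, namely the $\prec_f$-smallest point of $A$.

A *tilt* of $f$ is a function $f+\langle c,\cdot\rangle$. The first lemma lets us replace lexicographic comparisons by a tilt.

**LEMMA 1.** *Let $h_0,\dots,h_r$ be continuous functions on a compact set $S$, with $(h_0,\dots,h_r)$ lexicographically positive at every point. Then $h_0+c_1h_1+\dots+c_rh_r>0$ on $S$ for some $c_1,\dots,c_r$.*

*Proof.* The case $r=0$ is clear. By induction some $h=h_1+\sum_{i\ge2}c_ih_i$ is positive on the compact set $\{h_0=0\}$. On the compact set $\{h\le0\}$ we therefore have $h_0>0$, and so $h_0+\delta h>0$ for small $\delta>0$. Where $h>0$, the same inequality follows from $h_0\ge0$. □

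The *faces* of $f$ are the nonempty sets $\{x:f_k(x)=f(x)\text{ for all }k\in I\}$ with $I\ne\emptyset$. We denote their collection by $\mathcal F$. They are the projections of the proper faces of the epigraph, and tilting does not change them. Every point lies in the relative interior of a face.

By the Upper Bound Theorem [13], a polyhedron given by $K$ inequalities in a space of fixed dimension $N$ has $O(K^{\lfloor N/2\rfloor})$ faces. Moreover, a $d$-dimensional face is determined by $N-d$ of the inequalities. So the number of $d$-dimensional faces is

$$O\big(\min\{K^{\lfloor N/2\rfloor},K^{N-d}\}\big).\tag{1}$$

For $\mathcal F$ this applies with $N=n+1$.

For a polyhedron $F$ and $J\subseteq\{1,\dots,m\}$ put

$$D(F,J)=F\cap\bigcap_{j\in J}\operatorname{cl}(R_j).$$

If $g$ is affine on $F$, let $x_g(F,J)$ be the $\prec_g$-*largest* point of $D(F,J)$, provided there is one. Finding it is a lexicographic convex program. Our candidate set is

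$$Cand=\{x_f(F,J):F\in\mathcal F,\ |J|=\dim F\}.$$

Labelling an intersection by its lexicographic extremum is a standard device in Helly-type theorems (see [12, Section 8.1]).

**LEMMA 2.** *Let the $R_j$ be open, and let $g$ be affine on a polyhedron $F$. Suppose that $x\in A$ lies in the relative interior of $F$ and is $\prec_g$-smallest among the nearby points of $A\cap F$. Then $x=x_g(F,J)$ for some $J$ with $|J|=\dim F$.*

*Proof.* Let $V$ be the linear space parallel to $F$, and let $d=\dim V$. We may assume $d\ge1$. There is a convex cone $N\subseteq V\setminus\{0\}$ such that, on $F$, $y\prec_g z$ holds exactly if $y-z\in N$. It contains one of $v,-v$ for every nonzero $v\in V$.

For each $j$ with $x\in\partial R_j$ choose $\nu_j$ with $\langle\nu_j,y-x\rangle<0$ for all $y\in R_j$, and put $H_j=\{v\in V:\langle\nu_j,v\rangle\ge0\}$. If $v$ lies in all these $H_j$, then $x+\varepsilon v\in A\cap F$ for small $\varepsilon>0$, and hence $v\notin N$.

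By Helly's theorem, at most $d+1$ of the sets $N,H_j$ already have empty intersection. One of them is $N$, since every $H_j$ contains $0$. Thus $N\cap\bigcap_{j\in J}H_j=\emptyset$ with $|J|\le d$. Fewer than $d$ of the $H_j$ contain a common line through $0$, which meets $N$. So $|J|=d$.

Finally, $x\in D(F,J)$, and every $y\in D(F,J)$ satisfies $x-y\in H_j$ for all $j\in J$. Hence $x-y\notin N$, that is, $y\preceq_g x$. □

**THEOREM 1.** *If the $R_j$ are open, then $Loc(f,R)\subseteq Cand$. Moreover, $|Cand|=O(\min\{K,m\}\,\Phi(K,m))$.*

*Proof.* The inclusion follows from Lemma 2. By (1), the number of candidates is at most a constant times

$$\sum_{d=0}^n m^d\min\{K^{\lceil n/2\rceil},K^{n+1-d}\}=O\big(Km^{\lfloor n/2\rfloor+1}(K+m)^{\lceil n/2\rceil-1}\big).$$

Now use $Km/(K+m)\le\min\{K,m\}$. □

For $m=1$ only vertices and edges of $f$ contribute, and we recover the edge property. The candidates with $|J|\ge2$ take over the role of the roots in [14].

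**EXAMPLE 1.** Let $f(x)=\max\{|x_1|,|x_2|\}$, and let $R_1,R_2$ be the open discs of radius 5 around $(\pm4,0)$. The four diagonal rays give the feasible candidates $(\pm a,\pm a)$ with $a=2+\frac12\sqrt{34}$. The upper and lower cells, with $J=\{1,2\}$, give $(0,\pm3)$. All other candidates lie in $R$. Hence $t_R^*=3$.

For counting we need a form of local minimality that survives perturbation.

**DEFINITION 1.** A *trap* of $(f,R)$ is a pair $(p,B)$, where $B$ is a closed cube, $p\in\operatorname{int}(B)\setminus R$, and $f(x)>f(p)$ for all $x\in A\cap\partial B$. Traps are *disjoint* if their cubes are. The *wall* of a family of traps $(p_i,B_i)$ is the compact set

$$T=\bigcup_i\big(\partial B_i\cap L_\le(f(p_i))\big)\subseteq\operatorname{int}(R).$$

The pairs remain traps for every other forbidden region that misses the $p_i$ and contains $T$ in its interior. Since $A\cap\partial B_i$ is compact, they also remain traps when the coefficients of the $f_k$ are changed slightly.

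**LEMMA 3.** *Let $R$ be any set.*

1. *If $Loc(f,R)$ contains $s$ points, then $(g,R)$ has $s$ disjoint traps for some tilt $g$ of $f$.*
2. *If $(f,R)$ has $s$ disjoint traps, then there are arbitrarily small $c$ for which $f+\langle c,\cdot\rangle$ has at least $s$ strict local minima on $A$.*

*Proof.* ad 1) Choose disjoint cubes $B_i$ centred at the given points $x^i$, with $x^i\prec_f y$ for all $y\in A\cap\partial B_i$. Apply Lemma 1 on the union of the sets $A\cap\partial B_i$, using $(f(y)-f(x^i),y-x^i)$ on the $i$th set. This gives a tilt $g$ with $g>g(x^i)$ on $A\cap\partial B_i$ for all $i$. As $x^i\notin\operatorname{int}(R)$, we can take $p_i\notin R$ so close to $x^i$ that $(p_i,B_i)$ is a trap.

ad 2) For small $c$, all minimizers of $f+\langle c,\cdot\rangle$ on $A\cap B_i$ lie in $\operatorname{int}(B_i)$. The minimum value is a finite concave function of $c$, and each minimizer is a supergradient of it. A concave function is differentiable almost everywhere. So for almost all $c$ the minimizer in each cube is unique. □

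## 3. The number of local minima

Holes of a union of convex sets can be counted by cycles in its nerve (see [1, Section 5]). Traps on different levels need not be separate holes of any one level set. We show that their cycles are nevertheless linearly independent, by ordering them by level as in persistent homology. The cycles are built from $n$-tuples of constraints, whereas a candidate involves $n+1$ constraints. This saves the factor $\min\{K,m\}$.

**THEOREM 2.** *Let the $R_j$ be open. Then the number of disjoint traps of $(f,R)$ and the size of $Loc(f,R)$ are at most $\binom{K+m-1}{n}$, and both are $O(\Phi(K,m))$.*

*Proof.* By Lemma 3 it suffices to consider disjoint traps $(p_i,B_i)$, $i=1,\dots,s$. After a small perturbation, no $n+2$ of the $f_k$ agree at any point. Put $t_i=f(p_i)$.

*Step 1: A simplicial complex.* Let $\Gamma$ consist of all index sets $I$, including $\emptyset$, such that at some point $f_k=f$ for all $k\in I$. Let $\gamma_r$ be the number of its $r$-element members. Each face of $f$ accounts for at most $2^{n+1}$ members, so

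$$\gamma_r\le\binom Kr\quad\text{and}\quad\gamma_r=O(K^{\lceil n/2\rceil}).\tag{2}$$

Let $e_1,\dots,e_K,e'_1,\dots,e'_m$ be the unit vectors of $\mathbb R^{K+m}$. Let $\Delta$ be the complex of all simplices with vertex set $\{e_k:k\in I\}\cup\{e'_j:j\in J\}$, where $I\in\Gamma$ and $J$ is arbitrary.

We use rational coefficients. A cycle of positive dimension all of whose simplices contain $e'_m$ is zero, because their facets opposite $e'_m$ cannot cancel. So an $(n-1)$-cycle is determined by its coefficients on the simplices avoiding $e'_m$. The space of $(n-1)$-cycles of $\Delta$ therefore has dimension at most

$$\sum_{r=0}^n\gamma_r\binom{m-1}{n-r}.\tag{3}$$

By (2) and Vandermonde's identity, (3) is at most $\binom{K+m-1}n$. Its terms are $O(K^rm^{n-r})$ for $r\le\lceil n/2\rceil$ and $O(K^{\lceil n/2\rceil}m^{\lfloor n/2\rfloor})$ otherwise, so (3) is also $O(\Phi)$. It remains to find $s$ linearly independent cycles.

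*Step 2: One cycle for each trap.* If $I\notin\Gamma$, then $\max_{k\in I}(f-f_k)$ is positive everywhere. By compactness there is $\eta>0$ such that

$$\{k:f_k(x)>f(x)-\eta\}\in\Gamma\qquad\text{for all }x\in B_1\cup\dots\cup B_s.$$

For $x\in\partial B_i$ define the continuous weights

$$\omega_k(x)=\max\big\{0,\ f_k(x)-\max\{t_i,f(x)-\eta\}\big\},\qquad \omega'_j(x)=\operatorname{dist}(x,\mathbb R^n\setminus R_j).$$

They are not all zero, since $x\in R$ or $f(x)>t_i$. Divided by their sum, they are the coordinates of a continuous map $\varphi_i$ from $\partial B_i$ into $\Delta$. Let $\Delta_i$ be the smallest subcomplex containing its image. Choose a simplicial $(n-1)$-cycle $z_i$ of $\Delta_i$ that represents, in the homology of $\Delta_i$, the image of the fundamental class of the sphere $\partial B_i$.

*Step 3: Independence.* Suppose that $\sum_{i\in S}c_iz_i=0$, where $S\ne\emptyset$ and all $c_i\ne0$. Choose $l\in S$ with the smallest level $t_l$. Since $p_l\notin R_j$, there is $\nu_j$ with $\langle\nu_j,x-p_l\rangle>0$ for all $x\in R_j$. Define a linear map $\Lambda:\mathbb R^{K+m}\to\mathbb R^n$ by

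$$\Lambda e_k=\nabla f_k,\qquad\Lambda e'_j=\nu_j.$$

Let $i\in S$ and $x\in\partial B_i$. If $\omega_k(x)>0$, then $f_k(x)>t_i\ge t_l\ge f_k(p_l)$, so $\langle\nabla f_k,x-p_l\rangle>0$. If $\omega'_j(x)>0$, then $\langle\nu_j,x-p_l\rangle>0$. Thus $\Lambda$ maps the whole smallest simplex containing $\varphi_i(x)$ into the open halfspace $\{v:\langle v,x-p_l\rangle>0\}$.

This has two consequences. First, $\Lambda$ maps the complex $\bigcup_{i\in S}\Delta_i$ into $\mathbb R^n\setminus\{0\}$. Second, $\Lambda\circ\varphi_i$ is homotopic in $\mathbb R^n\setminus\{0\}$ to $x\mapsto x-p_l$, by the straight-line homotopy. The latter map has degree $\pm1$ for $i=l$. It has degree $0$ for $i\neq l$, because then $p_l\notin B_i$. Applying $\Lambda$ to our relation gives $\pm c_l=0$ in $H_{n-1}(\mathbb R^n\setminus\{0\})\cong\mathbb Q$, a contradiction. □

For the lower bound we place a grid on each of many separate patches. The next lemma shows that the same few convex sets can cut out all these grids at once. The example of a single grid appears in [11].

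**LEMMA 4.** *Let $d\ge0$, and let $\alpha_1,\dots,\alpha_s:[0,1]^d\to\mathbb R^n$ be injective affine maps with pairwise disjoint images $D_i$, called patches. Let $G\subset(0,1)$ have $q\ge1$ elements, and put $Y=\bigcup_i\alpha_i(G^d)$. Let $T$ be a compact set disjoint from $Y$. Suppose there are affine functions $\lambda_i$ with*

$$\lambda_i=0\ \text{ on }D_i,\qquad\lambda_i<0\ \text{ on }(T\cup D_1\cup\dots\cup D_s)\setminus D_i.\tag{4}$$

*Then $T$ is covered by at most $1+d(q+1)$ open convex sets that miss $Y$.*

*Proof.* The open convex set $\{x:\lambda_i(x)<0\text{ for all }i\}$ misses $Y$ and covers the part of $T$ outside the patches.

By compactness there is $\delta>0$ such that, whenever $\alpha_i(\xi)\in T$, some coordinate of $\xi$ has distance at least $\delta$ from $G$. The numbers in $[0,1]$ with this property form at most $q+1$ closed intervals. For each such interval $E$ and each $r\le d$ let

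$$Q_{r,E}=\operatorname{conv}\bigcup_i\alpha_i(\{\xi:\xi_r\in E\}).$$

These polytopes cover the rest of $T$. By (4), $Q_{r,E}\cap D_i=\alpha_i(\{\xi:\xi_r\in E\})$. So they miss $Y$, and so do sufficiently small open convex neighbourhoods of them. □

**THEOREM 3.** *For all $K\ge n+1$ and $m\ge1$ there is an instance of (ROL) with at most $K$ affine functions, bounded level sets and at most $m$ convex sets that has $\Omega(\Phi(K,m))$ strict local minima. The sets can be chosen all open, or all as closed polytopes.*

*Proof.* It suffices to construct $\Omega(\Phi)$ disjoint traps with open sets. Indeed, the wall is compact, so it is also covered by the interiors of suitable polytopes $Q_j\subseteq R_j$. Lemma 3 then applies to either region, and a small tilt keeps the level sets bounded.

Let $f^0(x)=\max\{x_1,\dots,x_n,-\sum_ix_i\}$. If $K,m<2n+2$, one trap is enough, and we take $f^0$ with a region missing $0$. If $m\ge\max\{K,2n+2\}$, we take $f^0$ and $R=\mathbb R^n\setminus\{1,\dots,q\}^n$ with $q=\lfloor m/n\rfloor-1$. This is a union of $n(q+1)$ open slabs and halfspaces, and it has $q^n=\Omega(\Phi)$ disjoint traps.

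Now let $K\ge\max\{m,2n+2\}$. Put $d=\lfloor n/2\rfloor$, and choose the largest $k$ with $\lceil n/2\rceil(k+1)+n+1\le K$. Then $k\ge1$ and $k=\Omega(K)$.

*Step 1: The objective.* Call the coordinates $u_1,v_1,\dots,u_d,v_d$ and, for odd $n$, also $w$. Put

$$h_b(u)=2bu-b^2=u^2-(u-b)^2,\qquad M=2(k+1)^2+n+1.$$

Let $\mathcal T=\{0\}$ for even $n$ and $\mathcal T=\{M,2M,\dots,kM\}$ for odd $n$. Let $f$ be the maximum of the functions

$$f_{r,b}=v_r+h_b(u_r)\qquad(r=1,\dots,d,\ \ b=1,\dots,k+1)$$

and, for odd $n$ only,

$$f_{0,t}=w+h_t(v_1)\qquad(t\in\mathcal T).$$

*Step 2: The patches.* For $a\in\{1,\dots,k\}^d$ and $t\in\mathcal T$, let $I(a,t)$ consist of $f_{1,a_1},\dots,f_{d,a_d}$ and, for odd $n$, of $f_{0,t}$.

- If $m\ge2d+1$, let $D(a,t)$ be the set where all functions of $I(a,t)$ equal $t$ and $|u_r-a_r|\le\frac14$ for all $r$. It is an affine image of a $d$-cube, parametrized by $u$. Put $q=\lfloor(m-1)/d\rfloor-1$.
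- If $m\le2d$, we add the functions $f_{r,a_r+1}$ to $I(a,t)$. Let $D(a,t)$ be the single point where all functions of $I(a,t)$ equal $t$. There $u_r=a_r+\frac12$. Put $q=1$.

In both cases $|I(a,t)|\le n$, and the stated equations define the affine hull of the patch. There are $k^{\lceil n/2\rceil}$ pairs $(a,t)$.

Consider a point of $D(a,t)$. For fixed $r\geq1$, the largest $f_{r,b}$ are those with $b$ nearest to $u_r$, which are exactly those in $I(a,t)$. Also $|v_1-t|=|h_{a_1}(u_1)|\le(k+1)^2$. For odd $n$ and $t'\in\mathcal T$ this gives

$$f_{0,t'}=t-(t-t')^2-2(v_1-t)(t-t')\le t-(n+1)|t-t'|.\tag{5}$$

Hence $f=t$ on $D(a,t)$, and exactly the functions of $I(a,t)$ attain the maximum there. In particular, the patches are disjoint.

Define $\lambda_{a,t}=\sum_{g\in I(a,t)}(g-t)$. It vanishes on $D(a,t)$, and it is negative at all points of $L_\le(t)$ outside the affine hull of $D(a,t)$. We claim that $\lambda_{a',t'}<0$ on $D(a,t)$ whenever $(a',t')\ne(a,t)$. If $t'=t$, all summands are nonpositive and at least one is negative. If $t'\ne t$, then (5) yields

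$$\lambda_{a',t'}\le n|t-t'|-(n+1)|t-t'|<0.$$

*Step 3: The traps.* Take grids $Y$ on the patches as in Lemma 4, disjoint small cubes $B_p$ centred at the points $p\in Y$, and

$$T=\bigcup_{p\in Y}\big(\partial B_p\cap L_\le(f(p))\big).$$

For $p\in D(a,t)$ choose $B_p$ so small that it meets the affine hull of $D(a,t)$ only within $D(a,t)$, and that all other $\lambda_{a',t'}$ are negative on it. Then (4) holds. Lemma 4 gives at most $m$ open convex sets for which every $(p,B_p)$ is a trap. In both cases of Step 2,

$$|Y|=\Omega(k^{\lceil n/2\rceil}m^{d})=\Omega(\Phi).$$

Finally replace $f$ by $\max\{f,f^0-C\}$, with $C$ so large that nothing changes on the cubes. This uses $n+1$ more functions and makes the level sets bounded. □

Any strict local minimum $x$ becomes the unique optimal solution if we add to $R$ the $n+1$ halfspaces outside a small simplex around $x$. So a criterion that is valid for all finite unions, and inspects $R$ only near $x$, has to accept $x$. Theorem 3 is therefore a lower bound for every such criterion. For open sets and bounded level sets, $Loc(f,R)$ meets this bound by Theorem 2.

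## 4. Solution with few convex programs

In this section the $R_j$ are open and $f$ has bounded level sets. The sets are accessed through two kinds of exact queries.

- **(O)** Given a polyhedron $F$, an affine function $g$ and $J$ with $|J|\le n$, return $x_g(F,J)$ or report that it does not exist.
- **(S)** Given $x$ and $j$, report that $x\in R_j$, or return $\nu\ne0$ with $\langle\nu,y-x\rangle<0$ for all $y\in R_j$.

An instance fixes the answers to all queries. Testing a candidate directly takes up to $m$ queries. We can do better because few candidates of a face are in *convex position*, meaning that each is a vertex of their convex hull.

**LEMMA 5.** *Let $g$ be affine on a polyhedron $F$ of dimension $d\ge1$. A set $Y$ of points $x_g(F,J)$ with $|J|=d$ that is in convex position has at most $2\binom m{d-1}$ elements.*

*Proof.* This is clear for $d=1$, so let $d\ge2$. Put $Z_j=\operatorname{conv}(Y\cap\operatorname{cl}R_j)$ and $Z_I=\bigcap_{j\in I}Z_j$ for $I\neq\emptyset$. Lemma 1, applied to a finite set of pairs, gives a tilt $\ell$ of $g$ that orders the vertices of all the polytopes $Z_I$ strictly as $\prec_g$ does. On every nonempty $Z_I$ it has a unique maximizer and a unique minimizer.

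Let $y=x_g(F,J)\in Y$. Then $y$ is a vertex of $Z_J\subseteq D(F,J)$, so it is the maximizer of $\ell$ on $Z_J$. It suffices to show that $y$ is the maximizer or the minimizer on some $Z_I$ with $I\subset J$ and $|I|=d-1$.

Suppose not. Then each such $Z_I$ has a point above and a point below the level $\ell(y)$. The segment between them contains a point $z_I$ on this level, and $z_I\ne y$ because $y$ is a vertex of $\operatorname{conv}Y$. Choose an affine function $\beta$ that vanishes at $y$ and is positive on the rest of $\operatorname{conv}Y$. Moving each $z_I$ towards $y\in Z_I$, we may assume that all $\beta(z_I)$ equal the same $\varepsilon>0$.

The flat $E=\{z\in\operatorname{aff}F:\ell(z)=\ell(y),\ \beta(z)=\varepsilon\}$ has dimension at most $d-2$. Any $d-1$ of the sets $Z_j\cap E$, $j\in J$, intersect. By Helly's theorem all of them do. This gives a second maximizer of $\ell$ on $Z_J$, a contradiction. □

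The next lemma is not new in substance. Har-Peled, Jones and Rahul [5] obtained the bound deterministically in dimensions two and three. The proof below is the inference argument of Kane, Lovett, Moran and Zhang [8].

**LEMMA 6.** *Let $Y$ be a nonempty finite set of which at most $\kappa$ points are in convex position. Then $Y\cap R_j$ can be found with $O(\kappa\log(2|Y|))$ expected queries (S).*

*Proof.* Say that a set $Z$ of queried points *decides* $y$ if $y\in\operatorname{conv}(Z\cap R_j)$, or if $\langle\nu_z,y-z\rangle\ge0$ for some $z\in Z\setminus R_j$ with answer $\nu_z$. In either case we know whether $y\in R_j$.

Consider a set $W\subseteq Y$ and those $y\in W$ that are not decided by $W\setminus\{y\}$. Those in $R_j$ are in convex position. So are those outside $R_j$, since each is the unique maximizer of its own $\langle\nu_y,\cdot\rangle$ among them. Hence there are at most $2\kappa$ such points.

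While more than $4\kappa$ points are undecided, query $4\kappa-1$ of them at random and discard all points decided by this sample. By symmetry, a further random undecided point survives with probability at most $\frac12$. So the expected number of undecided points is at least halved in each round. The expected number of rounds is thus $O(\log(2|Y|))$. The last points are queried directly. □

**ALGORITHM** for deciding whether $t_R^*\le t$.

*Input:* $f_1,\dots,f_K$, a number $t$, queries to open convex sets $R_1,\dots,R_m$.

*Output:* A point of $A\cap L_\le(t)$, or the statement that there is none.

1. List the nonempty faces of the polytope $P=L_\le(t)$, including $P$ itself.
2. For each face $F$ compute $Y_F=\{x_0(F,J):|J|=\dim F\}$, where $0$ is the zero function.
3. For each $F$ and $j$ determine $Y_F\cap R_j$ by Lemma 6.
4. Return a point of some $Y_F\setminus R$ if there is one. Otherwise report that $t_R^*>t$.

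**THEOREM 4.** *Let the $R_j$ be open and let $f$ have bounded level sets. The algorithm is always correct and uses $O(\Psi(K,m)\log(m+1))$ expected queries. An optimal solution of (ROL), if one exists, can be found with $O(\min\{K,m\}\,\Phi(K,m)\log(m+1))$ expected queries.*

*Proof.* If $A\cap P\ne\emptyset$, its $\prec_0$-smallest point lies in some $Y_F$ by Lemma 2. This proves correctness.

A face of dimension $d\ge1$ needs at most $m^d$ queries (O). By Lemmas 5 and 6 it needs $O(m^{d-1}\log(m+1))$ expected queries (S) for each of the $m$ sets. A vertex needs $O(m)$ queries. The first bound now follows from (1) with $N=n$, since

$$\sum_{d=0}^n m^{\max\{d,1\}}\min\{K^{\lfloor n/2\rfloor},K^{n-d}\}=O(\Psi).$$

For the second bound, apply Steps 2 and 3 to the faces $F\in\mathcal F$ and the points $x_f(F,J)$, and return the best feasible one. Correctness and the count follow as in Theorem 1. □

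The first bound cannot be improved by more than its logarithmic factor.

**THEOREM 5.** *Let $K\ge2n$ and $m\ge1$. Suppose a randomized algorithm decides whether $t_R^*\le0$, with error probability at most $\frac13$, on all instances with at most $K$ functions, bounded level sets and at most $m$ open convex sets. Then it makes $\Omega(\Psi(K,m))$ expected queries (O) and (S) on some instance.*

*Proof.* Let $P=L_\le(0)$ be a polytope with $s$ pairwise disjoint $d$-dimensional faces that are affine cubes. We use them as patches. Since they are faces, (4) can be satisfied for every $T\subseteq P$.

Put $\theta(i)=(i+\varepsilon i^2)/(q+1)$ with $0<\varepsilon<1/(nq^2)$. Form $Y$ as in Lemma 4 from $G=\{\theta(1),\dots,\theta(q)\}$. Let $Y_\sigma$ consist of the points, on all patches, whose coordinates $\xi=(\theta(i_1),\dots,\theta(i_d))$ satisfy $i_1+\dots+i_d=\sigma$.

We claim that $Y_\sigma$ is in convex position and that its convex hull contains no other point of $Y$. As the patches are disjoint faces, it suffices to check this on one patch. The strictly concave function $\sum_r\theta^{-1}(\xi_r)$ is constant on the points of $Y_\sigma$, which gives the first claim. These points satisfy $(q+1)\sum_r\xi_r\in[\sigma,\sigma+1)$, which gives the second.

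For $y\in Y_\sigma$ choose an affine function $\beta_y$ that vanishes at $y$ and is negative on the rest of $\operatorname{conv}Y_\sigma$. Let $W_\sigma$ be the open $\rho$-neighbourhood of $\operatorname{conv}Y_\sigma$. For small $\rho$, we have $W_\sigma\cap Y=Y_\sigma$, and the caps

$$N_y=\operatorname{cl}(W_\sigma)\cap\{\beta_y\ge0\}\qquad(y\in Y_\sigma,\ \text{all }\sigma)$$

are pairwise disjoint. Cover $T=P\setminus\bigcup_\sigma W_\sigma$ by Lemma 4. Together with the $W_\sigma$, these sets form the *base instance*, in which $P\subseteq R$. For $y\in Y_\sigma$, the *instance $y$* arises by replacing $W_\sigma$ with $W_\sigma\cap\{\beta_y<0\}$. There $y$ is feasible, so the correct output changes.

An answer for the base instance stays valid for the instance $y$ unless the point returned by (O), or submitted to (S), lies in $N_y$. We let the instance $y$ repeat every base answer that stays valid. On the base instance, the algorithm must then hit each $N_y$ in this way with probability at least $\frac13$. A query hits at most one cap. So the expected number of queries is at least $|Y|/3=sq^d/3$.

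It remains to choose $P$. Let $P_1$ be a product of $\lfloor n/2\rfloor$ convex $2k$-gons and, for odd $n$, an interval. It has at most $K$ facets for some $k\ge2$ with $k=\Omega(K)$.

*Case 1: $m\ge3n+1$.* For $d\ge1$ the construction uses at most $1+d(2q+1)$ sets, so we can take $q=\Omega(m)$. In $P_1$ use the products of alternate edges, multiplied by the interval for odd $n$. Then $d=\lceil n/2\rceil$ and $s=k^{\lfloor n/2\rfloor}$, which gives $\Omega(K^{\lfloor n/2\rfloor}m^{\lceil n/2\rceil})$. A cube with itself as the only patch gives $\Omega(m^n)$. The larger of the two bounds is $\Omega(\Psi)$.

*Case 2: $m\le3n$.* Use all vertices of $P_1$ as patches. Then the single set $W_0$ covers $P_1$, and no other set is needed. We obtain $\Omega(K^{\lfloor n/2\rfloor})=\Omega(\Psi)$. □

## 5. Extensions to sets that are not open

In general $\operatorname{int}(R)$ is larger than $\bigcup_j\operatorname{int}(R_j)$, as a triangulated polygon shows. So we cannot simply pass to interiors. Closed sets can be enlarged instead.

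**THEOREM 6.** *If all $R_j$ are closed, then $Loc(f,R)\subseteq Cand$.*

*Proof.* Suppose $x\in Loc(f,R)\setminus Cand$. For each $F\in\mathcal F$ and $J$ with $|J|=\dim F$ and $x\in D(F,J)$, choose $y_{F,J}\in D(F,J)$ with $x\prec_f y_{F,J}$. Take a cube $B$ centred at $x$ such that $x$ is $\prec_f$-smallest in $A\cap B$, and such that $B$ meets only those faces and sets $R_j$ that contain $x$.

Let $S$ consist of $A\cap\partial B$ and the points $y_{F,J}$. By Lemma 1 there is a tilt $g$ with $g>g(x)$ on $S$. Choose $p\in B\setminus R$ so close to $x$ that $g>g(p)$ on $S$. Let $U_j$ be the open $\varepsilon$-neighbourhood of $R_j$, and put $U=\bigcup_jU_j$. For small $\varepsilon$ we have $p\notin U$, and $\operatorname{cl}(U_j)$ meets $B$ only if $x\in R_j$.

Let $z$ be the $\prec_g$-smallest point of $B\setminus U$. Then $z\in A$ and $g(z)\le g(p)$, so $z\notin\partial B$. Hence $z\in Loc(g,U)$. By Theorem 1, $z$ maximizes $g$ on $F\cap\bigcap_{j\in J}\operatorname{cl}(U_j)$ for some $F\in\mathcal F$ and $J$ with $|J|=\dim F$. Since $z\in B$, we have $x\in D(F,J)$. So $y_{F,J}$ is defined, and $g(y_{F,J})\le g(z)\le g(p)$, a contradiction. □

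Arbitrary convex sets may have the points $p_i$ of the traps on their boundaries, so they cannot be enlarged. We replace each of them by $n$ open sets. The first step uses the classical semispaces of Hammer [4].

**LEMMA 7.** *Let $R_1,\dots,R_m$ be convex sets that miss a nonempty finite set $Y$. Let $T\subseteq R$ be a finite union of polytopes of dimension at most $n-1$. Then $T$ is covered by at most $nm$ open convex sets that miss $Y$.*

*Proof.* Any convex set $C$ missing a point $p$ lies in a convex set that misses $p$ and is a finite Boolean combination of halfspaces. To see this, take a hyperplane $H$ through $p$ with $C$ in one of its closed sides. Treat $C\cap H$ within $H$ by induction on the dimension, and add the corresponding open side. Intersecting over $p\in Y$, we may assume that every $R_j$ is such a Boolean combination.

Consider the arrangement of all hyperplanes used to describe $T$ and the $R_j$. The set $T$ is a finite union of its relatively open cells, each of dimension at most $n-1$. Assign each of these cells to a set $R_j$ containing it.

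We proceed in rounds $r=0,\dots,n-1$. Suppose the open sets chosen so far cover all cells of $T$ of dimension less than $r$. Then the uncovered part of each $r$-dimensional cell of $T$ is compact. The convex hull of these parts, over the cells assigned to $R_j$, is a compact subset of $R_j$. A small open convex neighbourhood of it misses $Y$. These at most $m$ neighbourhoods complete round $r$. □

We can now state the main result in full.

**THEOREM 7.** *Let $R$ be a union of $m$ arbitrary convex sets in $\mathbb R^n$.*

1. *The set $Loc(f,R)$ has $O(m^{\lfloor n/2\rfloor}(K+m)^{\lceil n/2\rceil})$ elements. For $K\ge n+1$ this order is attained, even by strict local minima.*
2. *If $A\ne\emptyset$ and $f$ has bounded level sets, then $Loc(f,R)$ contains an optimal solution of (ROL).*
3. *If the sets are all open or all closed, then each point of $Loc(f,R)$ equals $x_f(F,J)$ for a face $F$ of $f$ and a set $J$ with $|J|=\dim F$.*

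*Proof.* By Lemma 3, any $s$ points of $Loc(f,R)$ give $s$ disjoint traps $(p_i,B_i)$ for a tilt of $f$. Their wall is a finite union of polytopes of dimension at most $n-1$. By Lemma 7 with $Y=\{p_1,\dots,p_s\}$, they are also traps for a union of at most $nm$ open convex sets. Theorem 2 gives $s=O(\Phi(K,nm))=O(\Phi(K,m))$. Sharpness is Theorem 3. Part 2 was noted in Section 2, and Part 3 combines Theorems 1 and 6. □

A bumpy set in the sense of [14] is built from a convex set by adding bumps whose convex hulls stay inside the set. A closed bumpy set with $m-1$ bumps is therefore a union of $m$ closed convex sets.

**COROLLARY.** *Let $R\subsetneq\mathbb R^2$ be a closed bumpy set with $m-1$ bumps, and let $f$ have bounded level sets. Then an optimal solution lies among $O(Km^2)$ candidates, and there are $O(Km+m^2)$ strict local minima. The same holds for every union $R\subsetneq\mathbb R^2$ of $m$ closed convex sets, with or without holes.*

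For instance, two concentric congruent regular $N$-gons, one rotated by $\pi/N$, form a bumpy set with at least $2N$ roots. All of these are candidates in [14, Theorem 8]. The corollary with $m=2$ needs $O(K)$ candidates for every $N$.

## 6. Conclusions

The discretization of (ROL) extends to arbitrarily overlapping convex regions in every dimension, provided they are all open or all closed. For fixed $n\ge2$ and $K\ge n+1$, the largest number of strict local minima has order $m^{\lfloor n/2\rfloor}(K+m)^{\lceil n/2\rceil}$, however often the boundaries of the regions cross.

Two questions remain. Our query bounds nearly match for comparing $t_R^*$ with a given level, but there is a gap for computing the exact optimum. Also, the algorithm assumes open sets. For closed sets, a membership test alone does not decide whether a candidate lies in $\operatorname{int}(R)$, and we do not know whether the same number of queries suffices.
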